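# On Cyclic Convergence of Fictitious Play in Lebesgue-Almost All Games

Claude

*Autonomous unpublished manuscript*

We give a short proof of the Krishna–Sjöström theorem in the following form. For Lebesgue-almost every bimatrix game, if continuous time fictitious play follows a fixed cycle and converges from an open set of initial conditions, then the two limit strategies have supports of equal size, at most two. For cycles of bounded length, the exceptional games lie in a closed set of measure zero. The original statement asks for one such closed set serving all lengths. We do not prove that refinement, and we show that the lemma from which it was derived is false.

## 1. Introduction.

In fictitious play (Brown 1951), each player always chooses a best response to the empirical distribution of the opponent's past choices. The process approaches equilibrium in zero-sum games (Robinson 1951). Shapley (1964) found a $3\times3$ game in which it does not: six strategy profiles recur in a fixed order, for exponentially growing lengths of time. The main theorem of Krishna and Sjöström (1998), henceforth KS, says that this behavior is typical. In almost all games, cyclic play cannot converge from an open set of initial conditions to an equilibrium in which three or more pure strategies are mixed.

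The longest part of the proof in KS counts the unit eigenvalues of a matrix whose size grows with the cycle. It reduces cycles to a normal form, evaluates a large determinant, and runs an induction over cycles. We replace this part by one equation, $\operatorname{tr}T=\operatorname{tr}T^{-1}$, which the return map $T$ of such a cycle must satisfy. A single $3\times3$ determinant shows that the equation is a nontrivial restriction on the payoffs, whatever the size of the game or the length of the cycle. The only exceptions are certain "figure eight" cycles, which we exclude directly.

Our result falls short of the literal statement in KS in one respect. We prove that the exceptional games have Lebesgue measure zero, which is how Sparrow, van Strien and Harris (2008) quote the theorem. KS define "almost all" to require that the *closure* of the exceptional set have measure zero. We obtain this for each bound on the length of the cycle, but not for all lengths at once. The argument in KS does not establish it either, because their Lemma 3 fails for a figure eight (§9). That failure also affects their proof of the measure-zero statement, so the proof below is a repair as well as a simplification.

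The preparatory steps in §§4–5 are adapted from earlier work and are proved again here. Rosenmüller (1971) reduced cyclic play to a linear recursion. Monderer and Sela (1997) showed that a switch raises the switching player's payoff. From KS we take the exclusion of simultaneous switches, the preservation of volume, and the plan of proving a polynomial nonzero by testing it on special games. Van Strien (2011) studies volume-preserving return maps in zero-sum games.

The closest recent work is Biggar and Papadimitriou (2026). They write the return map in payoff space as a product with one factor per switch, and our $T$ is a version of their Poincaré matrix. Their Theorem 2.7 gives a dominant eigenvalue greater than one, for any number of players, under the additional hypothesis that the normalized trajectories from an open set share one limit set. Without that hypothesis one must deal with the case in which all eigenvalues lie on the unit circle. This case is the subject of §§6–7, which contain the new argument.

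## 2. Fictitious play.

A game $G=(A,B)$ consists of two real matrices with rows indexed by a finite set $I$ and columns by a finite set $J$. Player 1 chooses the row and receives $a_{ij}$. Player 2 chooses the column and receives $b_{ij}$. We identify pure strategies with unit vectors, and write $BR(q)$ and $BR(p)$ for the sets of pure best responses to mixed strategies $q$ and $p$.

**Definition 1.** A *continuous time fictitious play process* (CFP) is a continuous path $(p(t),q(t))$, $t\ge1$, of mixed strategy pairs such that the right derivatives of $tp(t)$ and $tq(t)$ belong to $BR(q(t))$ and $BR(p(t))$, respectively.

**Cyclic play.** A *cycle* of length $K$ is a sequence
$$c=\langle(i_1,j_1),\dots,(i_K,j_K)\rangle,$$
indexed modulo $K$, in which consecutive profiles differ. A profile may occur more than once. *Step* $k$ is the passage from $(i_k,j_k)$ to $(i_{k+1},j_{k+1})$. Let $I_c$ and $J_c$ be the sets of strategies that occur in $c$.

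A CFP *follows* $c$ if there are times $1=t_0<t_1<\cdots$, tending to infinity, such that $i_k$ and $j_k$ are the unique best responses throughout $(t_{k-1},t_k)$. This interval is *run* $k$.

**Definition 2.** A cycle $c$ is *robustly convergent* in $G$ if there is a nonempty open set of mixed strategy pairs, from each of which some CFP follows $c$ and converges.

## 3. The main result.

Fix $I$ and $J$, and regard a game as a point of $\mathbb R^{I\times J}\times\mathbb R^{I\times J}$.

**Theorem 1.** *For every $K$ there is a set $\mathcal N_K$ of games, the zero set of a nonzero polynomial, with the following property. Let $G\notin\mathcal N_K$, and let $c$ be a cycle of length at most $K$ that is robustly convergent in $G$. If a CFP follows $c$ and converges to $(p^*,q^*)$, then*
$$\#\operatorname{supp}p^*=\#\operatorname{supp}q^*\le2 .$$
*In particular, this conclusion holds for robustly convergent cycles of all lengths outside $\bigcup_K\mathcal N_K$, a meager set of Lebesgue measure zero.*

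### 3.1. An outline of the proof.

*Step 1: A necessary equation.* One round of a cycle acts on cumulative payoff differences by a linear map $T$ that preserves volume. Robust convergence forbids exponential growth, so all eigenvalues of $T$ lie on the unit circle. Hence $\operatorname{tr}(T-T^{-1})=0$ (§§4–5).

*Step 2: The equation is nontrivial.* This trace is a rational function of the payoffs, so we may test it on games in which the cycle is never played. When $A=B$ has rank one, $T$ is the identity. The leading term of the trace near such a game is a $3\times3$ determinant. Counting its poles shows that it can vanish identically only for a figure eight (§6).

*Step 3: Figure eights.* For these cycles, computing the time spent at one profile in two ways gives another nontrivial equation (§7).

## 4. The return map.

Call $G$ *nondegenerate* if, for every $m\ge1$, each $(m+1)\times m$ submatrix of $A$ or $B^{\mathsf T}$ becomes nonsingular when a column of ones is appended. The degenerate games form the zero set of a nonzero polynomial. In a nondegenerate game, a mixture of $m$ pure strategies cannot give equal payoffs to $m+1$ strategies of the opponent.

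**Lemma 1.** *Let $G$ be nondegenerate, and let a CFP follow $c$ and converge to $(p^*,q^*)$. Then:*

(a) *$\operatorname{supp}p^*=I_c$, $\operatorname{supp}q^*=J_c$, and $\#I_c=\#J_c$.*

(b) *The vectors $q$ supported on $J_c$ for which $Aq$ is constant on $I_c$ are exactly the multiples of $q^*$. The corresponding statement holds for $B^{\mathsf T}$ and $p^*$.*

*Proof.* The weight of an unused strategy decays like $1/t$. A used strategy is a best response at arbitrarily late times, and hence also in the limit. Therefore
$$\#I_c\le\#BR(q^*)\le\#\operatorname{supp}q^*\le\#J_c .$$
Together with the symmetric inequalities, this proves (a).

Append a column of ones to the $I_c\times J_c$ submatrix of $A$. The result has full row rank by nondegeneracy, so its kernel is one-dimensional. This proves (b). □

**The state.** Let $S$ be the disjoint union of $I_c$ and $J_c$. While a CFP plays $(i,j)$, define its *state* $z(t)\in\mathbb R^S$ by
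$$z_{i'}=t\,[(Aq)_{i'}-(Aq)_i],\qquad z_{j'}=t\,[(B^{\mathsf T}p)_{j'}-(B^{\mathsf T}p)_j].$$
The subtracted payoffs are the maximal ones, so $z(t)$ is continuous across switches. While $(i,j)$ is played, the state moves with the constant velocity $v(i,j)$ given by
$$v_{i'}(i,j)=a_{i'j}-a_{ij},\qquad v_{j'}(i,j)=b_{ij'}-b_{ij}.\tag{1}$$
Put
$$v^k=v(i_k,j_k),\qquad Z_k=\{z\in\mathbb R^S:z_{i_k}=z_{j_k}=0\},\qquad F_k=Z_k\cap Z_{k+1}.$$
The state lies in $Z_k$ during run $k$, and in $F_k$ at its end. These subspaces do not depend on the payoffs.

Suppose that only one player switches at step $k$, from $\sigma'$ to $\sigma$. That player's *gain* is
$$d_k=v^k_\sigma=-v^{k+1}_{\sigma'}.$$
The space $F_k$ is the hyperplane $z_\sigma=0$ in $Z_k$, and the hyperplane $z_{\sigma'}=0$ in $Z_{k+1}$. If $d_k\neq0$, it follows that
$$Z_k=F_k\oplus\mathbb Rv^k,\qquad Z_{k+1}=F_k\oplus\mathbb Rv^{k+1}.\tag{2}$$
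Run $k$ then acts on the state as the projection $\pi_kz=z-z_\sigma v^k/d_k$ of $Z_k$ onto $F_k$.

Call $c$ *admissible* if only one player switches at each step and there is a game in which all the gains are positive. For an admissible cycle and *any* game with nonzero gains, define the *return map* $T=\pi_K\cdots\pi_1$ on $F_0=F_K$. It has the form
$$Tz=z+\sum_{k=1}^Kn_k(z)\,v^k,\tag{3}$$
where $n_k(z)v^k$ is the vector added by $\pi_k$. The $n_k$ are linear functionals. When the cycle is actually played, they give the lengths of the runs.

**Lemma 2.** *For an admissible cycle, $|\det T|=1$, and*
$$f_c=d_1\cdots d_K\,\operatorname{tr}(T-T^{-1})$$
*is a polynomial in the payoffs.*

*Proof.* A region in $F_{k-1}$ and its projection in $F_k$, each swept along the vector $v^k$, give prisms of equal volume in $Z_k$. Their heights are $|d_{k-1}|$ and $|d_k|$. So $\pi_k:F_{k-1}\to F_k$ multiplies volume by $|d_{k-1}/d_k|$, and these factors have product one.

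The inverse of this map is the projection onto $F_{k-1}$ along $v^k$. Hence $d_k\pi_k$ and $d_{k-1}\pi_k^{-1}$ have polynomial entries, which proves the second assertion. □

## 5. Robust cycles.

**Lemma 3.** *If $c$ is robustly convergent in a nondegenerate game $G$, then $c$ is admissible and $f_c(G)=0$.*

*Proof.* If $\sigma$ is adopted at step $k$, then $z_\sigma$ is negative during run $k$ and zero at its end. Hence $v^k_\sigma>0$.

The initial state is an affine function of $(p(1),q(1))$. By Lemma 1(b), its linear part is injective on pairs of vectors that are supported on $I_c$ and $J_c$ and each have coordinate sum zero. These pairs form a space of dimension $\#S-2=\dim Z_1$. So the initial states arising from the open set in Definition 2 span $Z_1$.

Suppose inductively that the resulting states at the start of run $k$, together with $v^k$, span $Z_k$. If both players switched at step $k$, to $i'$ and $j'$, the linear form
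$$z_{i'}/v^k_{i'}-z_{j'}/v^k_{j'}$$
would vanish on all these states and on $v^k$. This is impossible, since the form is not zero on $Z_k$. So only one player switches. By (2), the states at the end of the run span $F_k$, and together with $v^{k+1}$ they span $Z_{k+1}$. Thus $c$ is admissible, and the states $z(t_K)$ span $F_K$.

Fix one of the convergent paths and write $\tau_m=t_{mK}$. Every strategy in $S$ is a best response in the limit, so $z(t)=o(t)$. The duration $\tau_{m+1}-\tau_m$ is a fixed linear function of $z(\tau_m)$, so $\tau_{m+1}/\tau_m\to1$. Therefore $\tau_m^{1/m}\to1$, and
$$\limsup_{m\to\infty}\|T^mz(t_K)\|^{1/m}=\limsup_{m\to\infty}\|z(\tau_{m+1})\|^{1/m}\le1 .$$
This holds on a spanning set, so the spectral radius of $T$ is at most one. By Lemma 2, every eigenvalue has modulus one, and its inverse is its complex conjugate. Since $T$ is real, $\operatorname{tr}T^{-1}=\operatorname{tr}T$. □

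## 6. The trace of $T-T^{-1}$.

Fix an admissible cycle $c$. For a function $g$ of profiles, write
$$\Delta_kg=g(i_{k+1},j_{k+1})-g(i_k,j_k).$$
Let $\sum_1$ and $\sum_2$ denote sums over the steps $k$ taken by player 1 and by player 2. For variables $r,\xi\in\mathbb R^{I_c}$ and $s,\eta\in\mathbb R^{J_c}$, define
$$W(\xi,\eta)=\sum\nolimits_1\eta_{j_k}\Delta_k\xi=-\sum\nolimits_2\xi_{i_k}\Delta_k\eta,$$
$$R_1=\sum\nolimits_1s_{j_k}\frac{(\Delta_k\xi)^2}{\Delta_kr},\qquad R_2=-\sum\nolimits_2r_{i_k}\frac{(\Delta_k\eta)^2}{\Delta_ks}.$$
The two expressions for $W$ agree because the increments of $\xi_i\eta_j$ around the cycle sum to zero. We shall study the rational function
$$\Lambda=\det\begin{pmatrix}R_1&W(\xi,\eta)&W(\xi,s)\\ W(\xi,\eta)&R_2&W(r,\eta)\\ W(\xi,s)&W(r,\eta)&W(r,s)\end{pmatrix}.\tag{4}$$

### 6.1. Perturbing a game of rank one.

**Lemma 4.** *If $\Lambda\not\equiv0$, then $f_c\not\equiv0$.*

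*Proof.* Choose values of the variables such that $\Lambda\ne0$ and each of $r$ and $s$ has distinct nonzero entries. Put $x_i=\xi_i/r_i$ and $y_j=\eta_j/s_j$. On $I_c\times J_c$, consider the games
$$a_{ij}=\frac1{r_is_j}+\varepsilon x_i(1+\delta y_j),\qquad b_{ij}=\frac1{r_is_j}+\varepsilon y_j .$$
For fixed $\delta$ and small $\varepsilon$ the gains are nonzero, so $T$ is defined and analytic in $\varepsilon$.

Extend $x$, $y$, $\alpha=(1/r_i)$ and $\beta=(1/s_j)$ by zeros to vectors in $\mathbb R^S$. Let $\mathbf 1$ be the vector of ones, let $e$ be the indicator vector of $I_c$, and let $L=\operatorname{span}(\alpha,\beta,\mathbf 1)$.

Given $z\in\mathbb R^S$, exactly one vector $U\alpha+V\beta+H\mathbf 1$ agrees with $z$ on the three strategies involved in step $k$. For instance, if player 1 switches, the equations $r_iz_i=U+Hr_i$ for the two rows determine $U$ and $H$, and the column then determines $V$. Thus each $F_k$ is a complement of $L$, and the coefficient $H$ is
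$$H_k(z)=\begin{cases}\Delta_k(r_iz_i)/\Delta_kr&\text{if player 1 switches,}\\ \Delta_k(s_jz_j)/\Delta_ks&\text{if player 2 switches.}\end{cases}\tag{5}$$
We identify $F_K$ with $\mathbb R^S/L$.

*The unperturbed game.* At $\varepsilon=0$, formula (1) gives
$$v(i,j)=\frac{\alpha}{s_j}+\frac{\beta}{r_i}-\frac{\mathbf 1}{r_is_j}\in L .$$
So $\pi_k$ takes the representative of $z+L$ in $F_{k-1}$ to its representative in $F_k$. In particular, $T$ is the identity. The two representatives differ by $n_k(z)v^k$, and comparing coefficients of $\mathbf 1$ gives
$$n_k(z)=r_{i_k}s_{j_k}\bigl(H_k(z)-H_{k-1}(z)\bigr).$$
For a function $g$ of profiles, define a functional $[g]$ on $\mathbb R^S/L$ by
$$[g](z)=\sum_kn_k(z)\frac{g(i_k,j_k)}{r_{i_k}s_{j_k}}=-\sum_kH_k(z)\,\Delta_kg .\tag{6}$$
The second equality is summation by parts.

*The first-order term.* By (1), the perturbation adds to $v(i,j)$ the product of $\varepsilon$ and
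$$(1+\delta y_j)(x-x_ie)+y-y_j(\mathbf 1-e)\equiv(1+\delta y_j)\,x+y+(y_j-x_i-\delta x_iy_j)\,e\pmod L .$$
The unperturbed velocities vanish modulo $L$, and the $n_k$ change by $O(\varepsilon)$. Hence (3) gives $T=\mathrm{Id}+\varepsilon\Xi+O(\varepsilon^2)$, where
$$\Xi z=[rs+\delta r\eta](z)\,x+[rs](z)\,y+[r\eta-\xi s-\delta\xi\eta](z)\,e .\tag{7}$$
Here $rs$ denotes the function $(i,j)\mapsto r_is_j$, and similarly for the other products.

Let $\Theta$ be the $3\times3$ matrix whose rows are the three functionals in (7), evaluated at $x,y,e$. Then $\Xi$ and $\Theta$ are products of the same two linear maps in opposite orders, so $\operatorname{tr}\Xi^m=\operatorname{tr}\Theta^m$ for all $m\ge1$.

Put $M=\log T=\varepsilon\Xi+O(\varepsilon^2)$. By Lemma 2, $\operatorname{tr}M=0$, and hence $\operatorname{tr}\Theta=0$. A traceless $3\times3$ matrix satisfies $\operatorname{tr}\Theta^3=3\det\Theta$. Therefore
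$$\operatorname{tr}(T-T^{-1})=2\operatorname{tr}M+\tfrac13\operatorname{tr}M^3+O(\varepsilon^5)=\varepsilon^3\det\Theta+O(\varepsilon^4).\tag{8}$$

*The determinant.* Subtract the second row of $\Theta$ from the first, factor out $\delta$, and subtract the resulting row $[r\eta]$ from the third. This shows that $\det\Theta$ is $-\delta$ times the determinant with rows $[\xi s+\delta\xi\eta]$, $[r\eta]$, $[rs]$.

By (5), the values of $H_k$ at $x,y,e$ are $(\Delta_k\xi/\Delta_kr,\,0,\,1)$ if player 1 switches, and $(0,\,\Delta_k\eta/\Delta_ks,\,0)$ if player 2 switches. By (6), the rows $[\xi s]$, $[r\eta]$, $[rs]$ are therefore
$$\begin{pmatrix}-R_1&W(\xi,\eta)&-W(\xi,s)\\ -W(\xi,\eta)&R_2&-W(r,\eta)\\ -W(\xi,s)&W(r,\eta)&-W(r,s)\end{pmatrix}.$$
This matrix has determinant $\Lambda$. So $\det\Theta=-\delta\Lambda+O(\delta^2)$, which is nonzero for small $\delta\ne0$. For such a $\delta$, (8) is nonzero for small $\varepsilon\ne0$. □

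### 6.2. The vanishing of $\Lambda$.

A *link* of a player is an unordered pair of strategies between which that player switches at some step of $c$. The links connect all the strategies that the player uses.

**Definition 3.** An admissible cycle is a *figure eight* if each player uses three strategies, and these can be labeled $0,1,2$ so that each player's links are $\{0,1\}$ and $\{0,2\}$ and the profiles $(1,2)$ and $(2,1)$ do not occur.

**Lemma 5.** *Let $c$ be an admissible cycle in which each player uses at least three strategies. If $\Lambda\equiv0$, then $c$ is a figure eight.*

*Proof.* We use admissibility in two ways. First, $c$ never contains both a step and its reverse. Second, $W\ne0$. To see this, write $W(\xi,\eta)=\sum w_{ij}\xi_i\eta_j$. Then $\sum w_{ij}a_{ij}$ is the sum of player 1's gains, which is positive in some game.

The terms of $R_1$ that belong to a link $\{i,i'\}$ add up to
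$$\frac{(\xi_{i'}-\xi_i)^2}{r_{i'}-r_i}\sum_jm_js_j,$$
where $m_j$ is the net number of switches from $i$ to $i'$ in column $j$. No step is reversed, so some $m_j$ is nonzero. Thus $R_1$ has a pole along $r_{i'}=r_i$ for every link of player 1. Likewise $R_2$ has a pole along $s_{j'}=s_j$ for every link of player 2.

Put $\omega=W(r,s)$ and
$$X_1=\omega R_1-W(\xi,s)^2,\qquad X_2=\omega R_2-W(r,\eta)^2,\qquad Y=\omega W(\xi,\eta)-W(\xi,s)W(r,\eta).$$
Expanding (4) gives $\omega\Lambda=X_1X_2-Y^2$. So our hypothesis is
$$X_1X_2=Y^2.\tag{9}$$

The nonzero polynomial $\omega$ is linear in $r$, so it cancels at most one pole of $R_1$. Player 1 has at least two links. Hence $X_1$ has a pole, and in particular $X_1\ne0$. Likewise $X_2\ne0$, and so $Y\ne0$.

It follows that $\omega$ cancels no pole at all. Otherwise $W$ would be a product of two linear forms, which would make $Y=0$. Thus $X_1$ has a pole along $r_{i'}=r_i$ for every link of player 1. Since $Y$ is a polynomial, (9) shows that each of these differences $r_{i'}-r_i$ divides $X_2$. But $X_2$ is a nonzero quadratic form in $r$, with coefficients rational in $s$ and $\eta$. Hence player 1 has exactly two links. Symmetrically, $s_{j'}-s_j$ divides $X_1$ for every link of player 2, and player 2 has exactly two links.

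Each player therefore uses three strategies. Label them so that the links are $\{0,1\}$ and $\{0,2\}$. Each link is crossed equally often in the two directions, so $R_1$, like $W$, is unchanged when a constant is added to all entries of any one of its vector arguments. We may thus take $r_0=s_0=\xi_0=0$. With $\ell_i=w_{i1}s_1+w_{i2}s_2$, we have
$$\omega=r_1\ell_1+r_2\ell_2,\qquad W(\xi,s)=\xi_1\ell_1+\xi_2\ell_2,\qquad R_1=\frac{\xi_1^2\ell_1}{r_1}+\frac{\xi_2^2\ell_2}{r_2},$$
and consequently
$$X_1=\ell_1\ell_2\,\frac{(r_1\xi_2-r_2\xi_1)^2}{r_1r_2}.$$
This is nonzero and divisible by $s_1s_2$. After exchanging the labels of columns 1 and 2 if necessary, we obtain $w_{12}=w_{21}=0$.

Now $w_{12}$ is the net number of steps from $(0,2)$ to $(1,2)$, and no step is reversed. So player 1 never switches into or out of $(1,2)$. A visit to $(1,2)$ would then have to come from $(1,0)$ and return to $(1,0)$, which reverses a step. Thus $(1,2)$ does not occur. The same argument excludes $(2,1)$. □

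## 7. Figure eights.

**Lemma 6.** *The nondegenerate games in which some CFP follows a figure eight and converges lie in the zero set of a nonzero polynomial.*

*Proof.* There are finitely many ways to choose and label the strategies in Definition 3, so it suffices to treat one. Put
$$\theta=\frac{a_{10}-a_{00}}{(a_{10}-a_{00})-(a_{11}-a_{01})},\qquad \theta'=\frac{b_{01}-b_{00}}{(b_{01}-b_{00})-(b_{11}-b_{10})}.$$
The numerators are nonzero by nondegeneracy.

Consider a maximal interval during which player 1 uses row 1, other than an interval starting at time 1. At both ends, player 1 is indifferent between rows 0 and 1. If the times spent at $(1,0)$ and $(1,1)$ in this interval are $\mu_0$ and $\mu_1$, then
$$\mu_0(a_{10}-a_{00})+\mu_1(a_{11}-a_{01})=0 .$$
So $\theta$ is well defined and equals the fraction of the interval spent at $(1,1)$. Similarly, $\theta'$ is the fraction spent at $(1,1)$ in each such interval for column 1.

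At any time $t$ when row 2 is in use, neither kind of interval is in progress. The total time spent at $(1,1)$ up to $t$ is then both $\theta\,tp_1(t)+O(1)$ and $\theta'\,tq_1(t)+O(1)$. Dividing by $t$ and passing to the limit gives
$$\theta p_1^*-\theta'q_1^*=0.\tag{10}$$

By Lemma 1(b) and Cramer's rule, the left side of (10) is a fixed rational function of the payoffs, defined at the given game. Multiply column 2 of $A$ by a number $\lambda\neq1$ close to 1. This leaves $\theta$, $\theta'$ and $p^*$ unchanged, and replaces $q_1^*$ by $q_1^*/(q_0^*+q_1^*+q_2^*/\lambda)$. The new value is different, because $q_1^*,q_2^*>0$. So the rational function is not identically zero, and its numerator is the required polynomial. □

## 8. Nonconvergence.

*Proof of Theorem 1.* Let $\mathcal N_K$ be the union of the following sets:

- the degenerate games;
- the zero set given by Lemma 6;
- the zero sets of $f_c$, for all admissible cycles $c$ of length at most $K$ in which each player uses at least three strategies and which are not figure eights.

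There are finitely many such cycles, and each $f_c$ is nonzero by Lemmas 4 and 5. Hence $\mathcal N_K$ is the zero set of a nonzero polynomial. In particular it is closed, nowhere dense and of measure zero.

Let $G$, $c$ and $(p^*,q^*)$ be as in the theorem. By Lemma 1, the supports of $p^*$ and $q^*$ are $I_c$ and $J_c$, and have the same size. By Lemma 3, $c$ is admissible and $f_c(G)=0$. By Lemma 6, $c$ is not a figure eight. If the common size were at least three, $G$ would therefore belong to $\mathcal N_K$. □

## 9. Discussion.

Lemma 3 of KS concerns a $K\times K$ matrix $C^{-1}D$ that maps the run lengths of one round to those of the next. It asserts that, outside a single closed null set of games, the eigenvalue 1 has algebraic multiplicity $K-2\kappa+2$ for every cycle in which each player uses $\kappa\ge3$ strategies. For the figure eight
$$\langle(0,0),(1,0),(1,1),(0,1),(0,0),(2,0),(2,2),(0,2)\rangle\tag{11}$$
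the asserted multiplicity is 4. In fact it is at least 5 whenever $C$ is invertible.

To see this, recall the definitions in KS. The $(k,l)$ entry of $C-D$ is the payoff difference between the strategies adopted and abandoned at step $k$, against the opponent's strategy in run $l$. The matrix $C$ is the lower triangular part of $C-D$, including the diagonal. For (11), the range of $C-D$ lies in the four-dimensional space
$$E=\{u\in\mathbb R^8:u_{k+2}=-u_k\text{ for }k=1,2,5,6\}.$$
If the range is smaller than $E$, the kernel of $C-D$ already has dimension at least 5.

Otherwise, take $n=(1,0,0,0,-1,0,0,0)^{\mathsf T}$. Columns 1 and 5 of $C-D$ coincide, so $(C-D)n=0$. The vector $Cn$ agrees with column 1 of $C-D$ in its first four entries and vanishes in the others, so $Cn\in E$. Thus $n$ lies in both the kernel and the range of $\mathrm{Id}-C^{-1}D$. The eigenvalue 1 has a four-dimensional eigenspace and a nontrivial Jordan block, so its multiplicity is again at least 5.

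**Example 1.** The cycle (11) does occur in play. Let
$$A=\begin{pmatrix}0&0&0\\1&-1&0\\1&0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&-2&-2\\0&8&-3\\0&-3&8\end{pmatrix},$$
and record the cumulative payoffs of rows $1,2$ and columns $1,2$. Starting from $(0,-5;-24,-2)$, the process plays $(1,0),(1,1),(0,1),(0,0)$ for times $3,3,12,2$ and arrives at $(-10,0;-4,-48)$. This is twice the starting vector with strategies 1 and 2 exchanged, so play follows the figure eight forever. Small positive multiples of these payoff vectors arise from initial conditions near the completely mixed equilibrium.

Here $T$ has the simple eigenvalues $4$, $1$ and $1/4$, and the only ties along the path are those at which a single player switches. The cycle is therefore played in all nearby games as well.

The finite unions $\mathcal N_K$ are closed, but our argument gives no control over how they accumulate as $K$ grows. Whether the exceptional games for all cycle lengths lie in one closed set of measure zero is not settled here.
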